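\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\PT}{\mathcal{P}_T^{\ast}}
\newcommand{\ST}{\mathcal{S}_T^{\ast}}
\newcommand{\NT}{\mathcal{N}_T^{\ast}}
\newcommand{\RT}{R_T^{\ast}}
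\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\title{Dynamic Regret under a Gradient Query Budget: The Exact Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the dynamic regret for $\alpha$ strongly convex and $\beta$ smooth losses depends on the condition number $\kappa=\beta/\alpha$ and on the number $K$ of gradient queries per round. When the constraints are inactive, we find the exact dimension-free minimax coefficient of the squared path length, for every $\kappa$ and $K$. It has order $\beta(1+\kappa/K^2)$, and the lower bound covers all randomized algorithms. For $K=1$ it equals $\beta(\frac{8}{27}\kappa+\Ocal(1))$ and is attained by online gradient descent. For general constraints and gradients bounded by $G$, we give a one-query algorithm that lowers the coefficient of the path length from $\Ocal(G\kappa)$ to $\Ocal(G\sqrt\kappa)$. We prove that this order is optimal as well.
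\end{abstract}

\section{Introduction}
In online convex optimization, a learner picks a point $\x_t$ of a convex set $\Xcal\subseteq\RR^d$ in round $t$ and pays $f_t(\x_t)$ for a loss $f_t$ that it has not yet seen. The standard learner is Online Gradient Descent (OGD) \cite{zinkevich}. In a changing environment, performance is measured by the dynamic regret
\[
\RT=\sum_{t=1}^T\bigl(f_t(\x_t)-f_t(\x_t^\ast)\bigr),
\]
where $\x_t^\ast$ minimizes $f_t$ over $\Xcal$. Bounds on $\RT$ are usually expressed through the \emph{path length} and the \emph{squared path length},
\[
\PT=\sum_{t=2}^T\norm{\x_t^\ast-\x_{t-1}^\ast},\qquad
\ST=\sum_{t=2}^T\norm{\x_t^\ast-\x_{t-1}^\ast}^2 .
\]

Let the losses be $\alpha$ strongly convex and $\beta$ smooth, and put $\kappa=\beta/\alpha$. Zhang et al.\ \cite{zhang} obtained regret $\Ocal(\min\{\PT,\ST\})$ with $\Ocal(\kappa)$ gradient queries per round. Zhao, Zhu, Liu and Yin \cite{source} obtained it with one query, assuming that any two nonzero moves of the minimizer differ in length by at most a factor $V$. The two bounds hide very different constants: the coefficient of $\ST$ is $2\beta$ in the first and of order $V\beta\kappa^2$ in the second. So they leave open how much regret a saving in queries must cost.

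\begin{table}[t]
\centering
\caption{Coefficients in dynamic regret bounds. The column for $\ST$ refers to the case $\nabla f_t(\x_t^\ast)=0$, and $G$ bounds the gradient norms. The last two rows come with matching lower bounds.}
\label{table}
\begin{tabular}{c|c|c|c}
\hline
Result & Queries per round & Coefficient of $\ST$ & Coefficient of $\PT$\\
\hline\hline
\cite{mokhtari} & $1$ & -- & $\Ocal(G\kappa)$\\
\cite{zhang} & $\Ocal(\kappa)$ & $2\beta$ & $2G$\\
\cite{source} & $1$ & $\Ocal(V\beta\kappa^2)$ & $\Ocal(G\kappa)$\\
\cite{chang} & $1$ & $\Ocal(\beta\kappa^3)$ & --\\
\cite{hadiji}, with smoothness & $1$ & $\Ocal(\beta\kappa^2)$ & --\\
\hline
Theorem \ref{thm:exact} & any $K$ & exactly $\beta C_{\kappa,K}=\Theta(\beta(1+\kappa/K^2))$ & --\\
Theorem \ref{thm:one} & $1$ & $\Theta(\beta\kappa)$ & $\Theta(G\sqrt\kappa)$\\
\hline
\end{tabular}
\end{table}

This paper answers the question. \textbf{With $K$ queries per round, the best possible coefficient of $\ST$ is exactly $\beta C_{\kappa,K}$, where $C_{\kappa,K}=\Theta(1+\kappa/K^2)$ is given by a scalar recursion. With one query per round, the best possible coefficient of $\PT$ is $\Theta(G\sqrt\kappa)$.} Neither result restricts how the minimizers move. Table \ref{table} compares them with earlier bounds.

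The difference is largest for ill-conditioned problems. Take $\kappa=10^6$, as in the deblurring example of \cite{source}. The coefficient of $\ST$ given there is about $4\cdot10^{12}\,V\beta$. The optimal coefficient for one query is about $3\cdot10^5\beta$, and $10^3$ queries bring it below $\beta$.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} gives the model and the algorithms. Section \ref{sec:framework} develops the framework from which Section \ref{sec:main} derives the main results. Section \ref{sec:conclusion} concludes. The theorems and lemmas are proved in the appendix.

\section{Related work}\label{sec:related}
\subsection{Query complexity in the static environment.}
For one smooth and strongly convex function, the Information-Theoretic Exact Method (ITEM) of Taylor and Drori \cite{item} reduces the distance to the minimizer at exactly the optimal rate. Drori and Taylor \cite{drori} proved the matching lower bound for deterministic methods. We build on both papers. Our inner loop is ITEM with a shortened first step. Our hard function for a single round is a perturbed member of the family in \cite[Theorem 4]{drori}, written as a Moreau envelope. Smoothed maxima with offsets \cite{guzman}, random rotations \cite{woodworth}, and radial terms that neutralize distant queries (see, e.g., \cite{lipan}) are known tools for lower bounds.

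Guille-Escuret et al.\ \cite{guille} showed that gradient descent cannot be accelerated on a class of functions whose gradients are constrained only relative to the minimizer. Our case $K=1$ exhibits a related obstruction.

\subsection{Regrets in the dynamic environment.}
Path length bounds for OGD appear in \cite{mokhtari,yang}. Zhang et al.\ \cite{zhang} introduced $\ST$ and proved an $\Omega(\ST)$ lower bound, which does not involve the query budget. Zhao and Zhang \cite{zhaozhang} added a function variation bound for the same multi-query method. For unconstrained problems, Chang and Shahrampour \cite{chang} obtained $\Ocal(\ST)$ with one query and without the assumption on $V$. Hadiji et al.\ \cite{hadiji} bound the squared tracking error of any contractive method by $\Ocal(\ST)$, and we absorb the drift in the same way as they do. Regret against arbitrary comparators \cite{baby} and acceleration without strong convexity \cite{kamijima} are different problems.

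The closest lower bound is due to Madden et al.\ \cite{madden}. For minimizers that move by $\sigma$ per round, they show that the optimal limiting distance to the minimizer is $\Theta(\sqrt\kappa\,\sigma)$. They consider methods that stay in the span of past gradients and may query old losses. We study the regret, allow arbitrary randomized methods, and allow queries only to the current loss, as in \cite{zhang,source}. Finally, our second algorithm borrows from \cite{dog} the idea of increasing the step size with the distance travelled.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and assumptions}
\begin{itemize}
\item $\norm{\cdot}$ is the Euclidean norm and $\Pi_\Xcal$ is the projection onto $\Xcal$. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.
\item $\kappa=\beta/\alpha>1$ and $\mu=1/(\kappa-1)$, so that $\kappa\mu=1+\mu$.
\item $E_t=\norm{\x_t-\x_t^\ast}$, $\hat E_t=\norm{\x_{t+1}-\x_t^\ast}$ and $\sigma_t=\norm{\x_{t+1}^\ast-\x_t^\ast}$, with $\x_{T+1}^\ast:=\x_T^\ast$. Thus $E_{t+1}\le\hat E_t+\sigma_t$.
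\item $\NT=\sum_{t=1}^T\norm{\nabla f_t(\x_t^\ast)}^2$.
\end{itemize}
A \emph{$K$-query learner} submits $\x_t$ and then asks for the value and the gradient of $f_t$ at up to $K$ adaptively chosen points. It gets no other feedback. It may be randomized, has unlimited memory, and knows the constants in the following assumptions.

\begin{Assumption}[Strong convexity and smoothness]\label{as:basic}
The set $\Xcal$ is closed and convex with nonempty interior. Each $f_t$ is continuously differentiable, and for all $\x,\y\in\Xcal$,
\[
\tfrac\alpha2\norm{\y-\x}^2\le f_t(\y)-f_t(\x)-\ip{\nabla f_t(\x),\y-\x}\le\tfrac\beta2\norm{\y-\x}^2 .
\]
\end{Assumption}
\begin{Assumption}[Inactive constraints]\label{as:inactive}
Each $f_t$ is defined, can be queried, and satisfies the above inequalities on all of $\RR^d$. Moreover, $\nabla f_t(\x_t^\ast)=0$.
\end{Assumption}
\begin{Assumption}[Bounded gradients]\label{as:G}
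$\norm{\nabla f_t(\x)}\le G$ for all $t$ and all $\x\in\Xcal$.
\end{Assumption}
Assumption \ref{as:inactive} follows from Assumption \ref{as:basic} when $\Xcal=\RR^d$. Assumption \ref{as:G} is the gradient bound used in \cite{mokhtari,zhang}. Each of our upper bounds needs only one of these two. Besides textbook convex analysis, we use two known inequalities.

\begin{Lemma}[From {\cite[Theorem 4]{thg}} and {\cite[Theorem 3.1]{perez}}]\label{lem:known}
Write $\g=\nabla f(\y)$ and $\g'=\nabla f(\y')$.
\begin{enumerate}
\item[(a)] If $f$ is $1$ smooth and $1/\kappa$ strongly convex on $\RR^d$, then
\[
f(\y')\ge f(\y)+\ip{\g,\y'-\y}+\tfrac12\norm{\g'-\g}^2+\tfrac\mu2\norm{(\y'-\g')-(\y-\g)}^2 .
\]
\item[(b)] If $f$ is differentiable, and $f$ and $\frac\beta2\norm{\cdot}^2-f$ are convex on an open convex set, then $\norm{\g'-\g}^2\le\beta\ip{\g'-\g,\y'-\y}$ on that set.
\end{enumerate}
\end{Lemma}
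Under Assumption \ref{as:basic}, part (b) extends from the interior of $\Xcal$ to $\Xcal$ by continuity.

\subsection{Algorithms}
Fix $c\in[1,2]$ and put $\omega=c(2-c)$. Starting from $b_0=1$, $c_1=c$ and $A_1=(1+\mu)c(c-1)$, define
\begin{equation}\label{eq:rec}
b_k=b_{k-1}+\mu c_k\quad(k\ge1),\qquad
c_k=b_{k-1}+\sqrt{b_{k-1}^2+2A_{k-1}},\quad A_k=\tfrac{1+\mu}{2}c_k^2\quad(k\ge2).
\end{equation}
Algorithm \ref{alg:K} uses these coefficients. For $c=2$ its inner loop is ITEM. For $K=1$ it is OGD with step size $c/(\beta+(c-1)\alpha)$.

\begin{algorithm}[h]
\caption{Online ITEM with a shortened first step.}\label{alg:K}
\begin{algorithmic}[1]
\Require $\x_1\in\Xcal$, the budget $K$, and $c\in[1,2)$.
\For{$t=1,\dots,T$}
\State Submit $\x_t$ and set $\z_0=\p_0=\x_t$.
\For{$k=1,\dots,K$}
\State $\y_k=\frac{2b_{k-1}}{c_k}\z_{k-1}+\bigl(1-\frac{2b_{k-1}}{c_k}\bigr)\p_{k-1}$. \Comment{$\y_1=\x_t$}
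\State $\g_k=\nabla f_t(\y_k)/\beta$ and $\p_k=\y_k-\g_k$.
\State $\z_k=\bigl(b_{k-1}\z_{k-1}+c_k(\mu\p_k-\g_k)\bigr)/b_k$.
\EndFor
\State $\x_{t+1}=\Pi_\Xcal(\z_K)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:level} is OGD with a step size that depends on a level $j\ge0$. Its parameters are
\[
\lambda_j=\frac{4^j}{\kappa},\qquad \eta_j=\frac{\lambda_j}{2\alpha},\qquad r_j=\frac{G\sqrt{\lambda_j}}{2\alpha},\qquad n_j=\Bigl\lceil\frac{3}{\lambda_j}\Bigr\rceil .
\]
The level rises when the iterate travels far. It falls when the iterate stays close to one point for $n_j$ rounds.

\begin{algorithm}[h]
\caption{Multi-level OGD.}\label{alg:level}
\begin{algorithmic}[1]
\Require $\x_1\in\Xcal$. Initially $j=0$ and $s=1$.
\For{$t=1,\dots,T$}
\State Submit $\x_t$ and set $\x_{t+1}=\Pi_\Xcal(\x_t-\eta_j\nabla f_t(\x_t))$.
\If{$\norm{\x_{t+1}-\x_s}>21r_j$} $j\gets j+1$ and $s\gets t+1$.
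\ElsIf{$t+1-s=n_j$} $j\gets\max\{j-1,0\}$ and $s\gets t+1$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{A two-sided analysis framework}\label{sec:framework}
\subsection{High-level thought}
The progress made towards $\x_t^\ast$ in round $t$ has to pay for two things:
\begin{enumerate}
\item the loss already suffered at $\x_t$;
\item the coming move of the minimizer.
\end{enumerate}
The parameter $c$ divides the progress between them. ITEM spends all of it on the second. We prove a one-round inequality for every $c$, and find a function on which no learner can improve on it. For one value of $c$, copies of this function can be joined so that the move of the minimizer restores exactly the distance that the learner has gained, and the summation over rounds loses nothing. The upper and lower bounds then agree.

\subsection{Meta framework}
Define
\begin{equation}\label{eq:C}
\rho=\rho(c)=\frac{1+\mu\omega}{b_K^2},\qquad
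\Lambda=\Lambda(c)=\frac{1+\mu\omega}{2(1+\mu)\omega},\qquad
C_{\kappa,K}=\min_{1\le c<2}\frac{\Lambda(c)}{1-\rho(c)} .
\end{equation}
Lemma \ref{lem:coef} in the appendix shows that $\Lambda\ge\frac12$ and $1-\rho\ge1/\kappa$. The minimum exists because the ratio is continuous and tends to infinity as $c\to2$.

\begin{Theorem}\label{thm:round}
Under Assumptions \ref{as:basic} and \ref{as:inactive}, every round of Algorithm \ref{alg:K} satisfies
\[
f_t(\x_t)-f_t(\x_t^\ast)\le\beta\Lambda\bigl(E_t^2-\rho^{-1}\hat E_t^2\bigr).
\]
\end{Theorem}

\begin{Theorem}\label{thm:hard}
There is $c^\circ\in(1,2)$ such that the following holds with $\rho=\rho(c^\circ)$ and $\Lambda=\Lambda(c^\circ)$. For all $T\ge1$, all $\delta>0$ and all large enough $d$, there is a random sequence of $1$ smooth and $1/\kappa$ strongly convex losses on $\RR^d$, drawn before the game, such that $\norm{\x_1^\ast}\le1+\delta$ and every $K$-query learner has
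\[
\EE\RT\ge T\bigl(\Lambda(1-\rho)-\delta\bigr).
\]
The sequence can be chosen to satisfy either one of the following conditions for all $t$:
\begin{enumerate}
\item[(i)] $\sigma_t\le1-\rho+\delta$;
\item[(ii)] $\sigma_t\le\frac32(1-\rho)$, $\norm{\x_t^\ast}\le\frac32$, and $\norm{\nabla f_t(\x)}\le6\sqrt{1-\rho}$ whenever $\norm{\x}\le2$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
For $\beta=1$, $E_t=1$ and $\hat E_t=\rho$, the bound of Theorem \ref{thm:round} equals $\Lambda(1-\rho)$. Theorem \ref{thm:hard} forces this loss per round on every learner.
\end{Remark}

The losses in Theorem \ref{thm:hard} are built as follows. For $c\in[1,2]$ let $\tau_k=b_{k-1}/c_k\in(0,1]$ for $k\le K$, and let $\tau_{K+1}=0$. Let $(a_1,\dots,a_{K+1})$ be the nonnegative unit vector with
\[
(\tau_{k+1}+\mu)a_{k+1}^2=\frac{\tau_k(1-\tau_k)}{1+\mu}a_k^2\qquad(1\le k\le K).
\]
Put
\[
\theta_k=\tau_ka_k^2-\mu\sum_{i>k}a_i^2,\qquad
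\ell=\frac\mu2+\theta_1-\frac{(\tau_1+\mu)^2a_1^2}{2(1+\mu)} .
\]
Then $\theta_{K+1}=0$ and
\begin{equation}\label{eq:theta}
\theta_k-\theta_{k+1}=\tau_ka_k^2-(\tau_{k+1}+\mu)a_{k+1}^2=\frac{\tau_k(\tau_k+\mu)}{1+\mu}a_k^2\ge0 .
\end{equation}

\begin{Lemma}\label{lem:balance}
There is $c^\circ\in(1,2)$ at which $a_{K+1}=\rho$ and $\ell=\Lambda(1-\rho)$.
\end{Lemma}

Take orthonormal vectors $\e_1,\dots,\e_{K+1}$ and a number $\gamma\in(0,1/K]$. For $1\le k\le K+1$ define
\begin{align*}
\vv_k&=\tau_ka_k\e_k+\mu\sum_{i\le k}a_i\e_i,&
L_k(\p)&=\theta_k-\ip{\vv_k,\p}+\gamma(K+1-k)(1+\norm{\p}),\\
\phi_k(\p)&=\tfrac\mu2(\norm{\p}^2+1)+\max_{i\le k}L_i(\p),&
F_k(\y)&=\min_{\p}\bigl\{\phi_k(\p)+\tfrac12\norm{\p-\y}^2\bigr\}.
\end{align*}
The function $F_k$ involves only $\e_1,\dots,\e_k$. The hard function is $F=F_{K+1}$.

\begin{Lemma}\label{lem:chain}
Let $\h=\sum_ia_i\e_i$ and $\epsilon=\gamma/(4+2\mu)$. Let $Q_k$ be the orthogonal projection onto the span of $\e_k,\dots,\e_{K+1}$.
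\begin{enumerate}
\item[(a)] $F$ is $1$ smooth and $1/\kappa$ strongly convex, $\min F\le2K\gamma$, and the minimizer of $F$ is within $2\sqrt{K\gamma/\mu}$ of $\h$.
\item[(b)] $\norm{\nabla F(\y)}\le(\norm{\y}+1)/\kappa+(1-a_{K+1}^2)^{1/2}+K\gamma$ for all $\y$.
\item[(c)] If $k\le K$ and $\norm{Q_k\y}\le\epsilon\norm{\y}$, then $F(\y)=F_k(\y)$ and $\nabla F(\y)=\nabla F_k(\y)$.
\item[(d)] If $\norm{Q_1\y}\le\epsilon\norm{\y}$, then $F(\y)\ge\ell-\kappa\epsilon^2/2$.
\end{enumerate}
\end{Lemma}

\section{Optimal regret and query complexity for strongly convex $f_t$}\label{sec:main}
The first main result identifies the optimal coefficient of the squared path length.

\begin{Theorem}\label{thm:exact}
Let $\kappa>1$ and $K\ge1$.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{as:basic} and \ref{as:inactive}, Algorithm \ref{alg:K} with a minimizing $c$ in \eqref{eq:C} satisfies
\[
\RT\le\beta C_{\kappa,K}\,\ST+\beta\Lambda(c)\norm{\x_1-\x_1^\ast}^2 .
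\]
\item[(b)] Let $T\ge1$, $\sigma>0$ and $\varepsilon>0$, and let $d$ be large enough. There is a random sequence of losses, drawn before the game, that satisfies these assumptions with $\Xcal=\RR^d$, $\norm{\x_1^\ast}\le\kappa\sigma$ and $\ST\le T\sigma^2$, and on which every $K$-query learner has
\[
\EE\RT\ge(1-\varepsilon)\,\beta C_{\kappa,K}\,T\sigma^2 .
\]
\item[(c)] The constant satisfies
\[
\frac12\max\Bigl\{1,\frac{\kappa}{(K+1+\frac12\ln K)^2}\Bigr\}\le C_{\kappa,K}\le\frac12\Bigl(1+\frac{\kappa-1}{K^2}\Bigr),
\qquad
\frac{8(\kappa-1)}{27}\le C_{\kappa,1}\le\frac{8\kappa+6}{27}.
\]
The last bound is achieved by OGD with step size $3/(2\beta+\alpha)$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}
Under Assumptions \ref{as:basic} and \ref{as:inactive}, let a starting point $\x_0\in\Xcal$ be given. A $K$-query learner can guarantee $\EE\RT\le C\beta\ST+C'\norm{\x_0-\x_1^\ast}^2$, for some $C'$ independent of $d$ and $T$, if and only if $C\ge C_{\kappa,K}$. In particular, OGD is exactly minimax optimal for $K=1$, and $\Theta(\sqrt\kappa)$ queries per round are necessary and sufficient for a coefficient $\Ocal(\beta)$.
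\end{Corollary}
\begin{proof}
Sufficiency is part (a) with $\x_1=\x_0$. For necessity, take $\x_0=0$ and let $T\to\infty$ and $\varepsilon\to0$ in part (b). The last claim follows from part (c), since $K+1+\frac12\ln K\le2K$.
\end{proof}

The second main result treats the setting of \cite{source}: one query per round, with minimizers that may lie on the boundary of $\Xcal$.

\begin{Theorem}\label{thm:one}
\begin{enumerate}
\item[(a)] Under Assumptions \ref{as:basic} and \ref{as:G}, Algorithm \ref{alg:level} satisfies
\[
\RT\le\min\Bigl\{524\,G\sqrt\kappa\,(\PT+E_1),\ \ 30\beta Y^2+8Y\sqrt{\NT}\Bigr\},\qquad Y=4E_1+20\sqrt{\kappa\ST}.
\]
\item[(b)] For all $\alpha,\beta,G$ there is $\sigma>0$ with the following property. For every $T$ there are a ball $\Xcal$ centred at $0$, in a large enough dimension, and a random sequence of losses satisfying Assumptions \ref{as:basic}--\ref{as:G} with $\norm{\x_1^\ast}\le\kappa\sigma$, $\PT\le T\sigma$ and $\ST\le T\sigma^2$, on which every one-query learner has
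\[
\EE\RT\ge\max\Bigl\{\frac{G\sqrt\kappa}{37}\,T\sigma,\ \frac{\beta\kappa}{20}\,T\sigma^2\Bigr\}.
\]
\end{enumerate}
\end{Theorem}

For comparison, Theorem 3 of \cite{source} bounds the regret of OGD by $\min\{J_1,J_2\}$, where for $\kappa\ge2$\footnote{We give $J_2$ in the form that follows from \cite{mokhtari}, from which \cite{source} quotes it. In \cite{source} the factor $E_1$ is printed on the other summand.}
\[
J_1\asymp V\beta\kappa^2\ST+\beta\kappa E_1^2+\frac{\NT}{\beta\kappa},\qquad J_2\asymp G\kappa(\PT+E_1).
\]
\begin{Remark}
Theorem \ref{thm:one} improves $J_2$ by a factor of order $\sqrt\kappa$. Its second bound is always $\lesssim J_1$, because $2Y\sqrt{\NT}\le\beta\kappa Y^2+\NT/(\beta\kappa)$. When $\NT=0$, it improves the coefficient of $\ST$ by a factor of order $V\kappa$. By part (b), neither coefficient can be improved further in order. We have not optimized the numerical constants in this theorem.
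\end{Remark}

Our lower bounds concern a budget that applies in every round. A learner can do better if only the average number of queries is limited. The following schedule adapts the long steps of \cite{madden}.

\begin{Corollary}\label{cor:avg}
Let $m=\lceil\sqrt\kappa\rceil$. Run Algorithm \ref{alg:K} with $c=1$, using $m$ queries when $m$ divides $t$ and one query otherwise. This takes fewer than $2T$ queries, and under Assumptions \ref{as:basic} and \ref{as:inactive} it gives $\RT\le\beta(m\ST+E_1^2)$.
\end{Corollary}
\begin{proof}
Let $\gamma_t=2$ if $m$ divides $t$, and $\gamma_t=1$ otherwise. By Theorem \ref{thm:round} and Lemma \ref{lem:coef}(c), the regret of round $t$ is at most $\frac\beta2(E_t^2-\gamma_t\hat E_t^2)$. Put $w_t=2m/(m+i)\in[1,2]$, where $i\in\{1,\dots,m\}$ and $i\equiv t\pmod m$. Then $1/w_{t+1}=1/(w_t\gamma_t)+1/(2m)$, so the Cauchy--Schwarz inequality gives $w_{t+1}E_{t+1}^2\le w_t\gamma_t\hat E_t^2+2m\sigma_t^2$. Multiply the nonnegative bound for round $t$ by $w_t$ and sum over $t$.
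\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have found the exact minimax coefficient of the squared path length for every per-round query budget, and the optimal order of the path length coefficient for one query. The lower bounds require high dimension, and the exact constant requires inactive constraints. We have not determined the optimal path length coefficient for general $K$, or whether Corollary \ref{cor:avg} is optimal.

\appendix
\section*{Proof of theorems.}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:round}}]
The inner loop commutes with translations because $b_k=b_{k-1}+\mu c_k$. After dividing $f=f_t$ by $\beta$, we may therefore assume that $\beta=1$, $\x_t^\ast=0$ and $f(0)=0$. Put
\[
\w_k=\g_k-\mu\p_k,\qquad
\psi_k=f(\y_k)-\tfrac12\norm{\g_k}^2-\tfrac\mu2\norm{\p_k}^2,\qquad
\Psi_k=A_k\psi_k+\tfrac12\norm{b_k\z_k}^2 .
\]
This is the potential of \cite{item} in our notation. We have
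\begin{equation}\label{eq:yz}
\y_k=(1+\mu)\p_k+\w_k,\qquad b_k\z_k=b_{k-1}\z_{k-1}-c_k\w_k .
\end{equation}
Lemma \ref{lem:known}(a) rearranges to $\psi_i\ge\psi_k+\ip{\w_k,\p_i-\p_k}$ for $i,k\ge1$. The same inequality holds with the minimizer, where $\psi$, $\p$ and $\w$ vanish, in place of either point. This gives $0\le\psi_k\le\ip{\w_k,\p_k}$.

\emph{First query.} Since $\norm{\w_1}^2+\mu\norm{\y_1}^2=(1+\mu)(\norm{\g_1}^2+\mu\norm{\p_1}^2)$ and $\omega+c(c-1)=c$,
\[
(1+\mu)\omega f(\y_1)+A_1\psi_1=(1+\mu)c\,\psi_1+\tfrac\omega2\norm{\w_1}^2+\tfrac{\mu\omega}2\norm{\y_1}^2 .
\]
Now use $(1+\mu)\psi_1\le\ip{\w_1,\y_1-\w_1}$, $c-\omega/2=c^2/2$ and $b_1\z_1=\y_1-c\w_1$. We obtain
\begin{equation}\label{eq:first}
(1+\mu)\omega f(\y_1)+\Psi_1\le\tfrac{1+\mu\omega}{2}\norm{\y_1}^2 .
\end{equation}

\emph{Later queries.} Let $k\ge2$. By Lemma \ref{lem:coef}(a), $A_k\ge A_{k-1}\ge0$ and $\frac12c_k^2\y_k=c_kb_{k-1}\z_{k-1}+A_{k-1}\p_{k-1}$. By \eqref{eq:yz}, also $\frac12c_k^2\y_k=A_k\p_k+\frac12c_k^2\w_k$. Therefore
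\begin{align*}
A_k\psi_k-A_{k-1}\psi_{k-1}
&=(A_k-A_{k-1})\psi_k+A_{k-1}(\psi_k-\psi_{k-1})
\le\ip{\w_k,A_k\p_k-A_{k-1}\p_{k-1}}\\
&=c_kb_{k-1}\ip{\w_k,\z_{k-1}}-\tfrac12c_k^2\norm{\w_k}^2
=\tfrac12\norm{b_{k-1}\z_{k-1}}^2-\tfrac12\norm{b_k\z_k}^2 .
\end{align*}
Hence $\Psi_1\ge\Psi_K\ge\frac12b_K^2\norm{\z_K}^2\ge\frac12b_K^2\hat E_t^2$, where the last step uses that $\Pi_\Xcal$ is nonexpansive. Insert this into \eqref{eq:first}, recall that $\y_1=\x_t$, and divide by $(1+\mu)\omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:hard}}]
Take $c^\circ$ from Lemma \ref{lem:balance}, so that $a_{K+1}=\rho$ and $\ell=\Lambda(1-\rho)$.

\emph{The losses.} Let $N=TK+1$, and let $\oo_1,\dots,\oo_N$ be a uniformly random orthonormal system in $\RR^d$. Set $\chi=1$ for (i) and $\chi=\rho$ for (ii). With $\h_{T+1}=\oo_N$ and $\m_1=0$, define
\[
\ba_t=\sum_{k=1}^Ka_k\oo_{(t-1)K+k},\qquad \h_t=\ba_t+\rho\,\h_{t+1},\qquad \m_{t+1}=\chi(\m_t+\ba_t).
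\]
We have $\norm{\ba_t}^2=1-\rho^2$. So $\h_t$ is a unit vector in the span of the $\oo_n$ with $n>(t-1)K$, while $\m_t$ lies in the span of the other $\oo_n$. Let $F_{t,k}$ be the function $F_k$ built from the orthonormal vectors
\[
(\e_1,\dots,\e_{K+1})=(\oo_{(t-1)K+1},\dots,\oo_{tK},\h_{t+1}),
\]
and set $f_t(\x)=F_{t,K+1}(\x-\m_t)$.

By Lemma \ref{lem:chain}(a), $\x_t^\ast$ is within $2\sqrt{K\gamma/\mu}$ of $\m_t+\h_t$. Moreover,
\[
(\m_{t+1}+\h_{t+1})-(\m_t+\h_t)=(\chi-1)(\m_t+\ba_t)+(1-\rho)\h_{t+1}.
\]
For $\chi=1$ this vector has length $1-\rho$. For $\chi=\rho$, induction gives $\norm{\m_t}\le\rho$ and $\norm{\m_t+\ba_t}\le1$. The vector then has length at most $\sqrt2(1-\rho)$, and $\norm{\m_t+\h_t}\le\sqrt2$. In this case Lemma \ref{lem:chain}(b) and $1/\kappa\le1-\rho$ also give $\norm{\nabla f_t(\x)}\le(4+\sqrt2)\sqrt{1-\rho}+K\gamma$ for $\norm{\x}\le2$. So for small enough $\gamma$ we have $\norm{\x_1^\ast}\le1+\delta$, and (i) or (ii) holds, respectively.

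\emph{The learner.} Condition on the random seed of the learner, and assume without loss of generality that it makes exactly $K$ queries per round. Consider a simulated game in which query $k$ of round $t$ is answered according to $F_{t,k}(\cdot-\m_t)$. Put $n=(t-1)K+k$. By induction, the point $\y$ of this query is a function of $\oo_1,\dots,\oo_{n-1}$. So are $\m_t$ and, when $k=1$, the submitted point $\x_t$.

Given $\oo_1,\dots,\oo_{n-1}$, each of $\oo_n,\dots,\oo_N$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Their span contains the range of the projection $Q_k$ of round $t$. By Markov's inequality,
\[
\Pr\bigl(\norm{Q_k(\y-\m_t)}>\epsilon\norm{\y-\m_t}\bigr)\le\frac{N}{(d-N)\epsilon^2}.
\]
The same bound holds for $\x_t$ with $k=1$. There are at most $2N$ such events, so with probability at least $1-2N^2/((d-N)\epsilon^2)$ none occurs.

In that case Lemma \ref{lem:chain}(c) shows that every simulated answer is the true one, so the real game coincides with the simulated game. By parts (a) and (d) of the lemma, every round then has regret at least $\ell-\kappa\epsilon^2/2-2K\gamma$. In all other cases the regret is nonnegative. Choosing first $\gamma$ small and then $d$ large proves the theorem.
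\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
(a) By the Cauchy--Schwarz inequality, $E_{t+1}^2\le\hat E_t^2/\rho+\sigma_t^2/(1-\rho)$. So Theorem \ref{thm:round} bounds the regret of round $t$ by $\beta\Lambda\bigl(E_t^2-E_{t+1}^2+\sigma_t^2/(1-\rho)\bigr)$. Sum over $t$.

(b) Take the losses of Theorem \ref{thm:hard}(i) and replace $f_t$ by $\beta s^2f_t(\cdot/s)$, where $s=\sigma/(1-\rho+\delta)$. The new losses are $\beta$ smooth and $\alpha$ strongly convex. They satisfy $\sigma_t\le\sigma$ and $\norm{\x_1^\ast}\le s(1+\delta)\le\sigma/(1-\rho)\le\kappa\sigma$. The expected regret is at least $\beta s^2T(\Lambda(1-\rho)-\delta)$. As $\delta\to0$, this tends to
\[
\beta T\sigma^2\frac{\Lambda(c^\circ)}{1-\rho(c^\circ)}\ge\beta T\sigma^2C_{\kappa,K}.
\]

(c) The general upper bound follows from Lemma \ref{lem:coef}(c). For the lower bound, $\Lambda\ge\frac12$ and $\rho\ge b_K^{-2}$ give
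\[
\frac{\Lambda}{1-\rho}\ge\frac{1}{2(1-b_K^{-2})}\ge\frac12 .
\]
All quantities in \eqref{eq:rec} increase with $c$, so it suffices to bound $1-b_K^{-2}$ at $c=2$. There $A_1=\frac{1+\mu}2c_1^2$ and $b_1^2=1+2\mu A_1$, so Lemma \ref{lem:coef}(a) gives $b_k^2=1+\mu(1+\mu)c_k^2$ for all $k\ge1$. Put $s_k=\sqrt{\kappa(1-b_k^{-2})}$. Then $s_0=0$, and for $k\ge1$ we have $s_k=(1+\mu)c_k/b_k$ and $b_{k-1}/b_k=1-s_k/\kappa$. Thus
\[
1-\frac{s_k^2}{\kappa}=\Bigl(1-\frac{s_{k-1}^2}{\kappa}\Bigr)\Bigl(1-\frac{s_k}{\kappa}\Bigr)^2\ge1-\frac{s_{k-1}^2+2s_k}{\kappa},
\]
which gives $s_k\le1+\sqrt{1+s_{k-1}^2}$. In particular $s_1\le2$. For $u\ge k\ge2$ we have $\sqrt{1+u^2}\le u+\frac1{2k}\le u+\frac12\ln\frac{k}{k-1}$. Induction yields $s_K\le K+1+\frac12\ln K$, as required.

For $K=1$, direct substitution gives
\[
\frac{\Lambda}{1-\rho}=\frac{(\kappa-(c-1)^2)(\kappa+c-1)^2}{2\kappa^2c^3(2-c)} .
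\]
The numerator is at least $(\kappa-1)\kappa^2$ and $c^3(2-c)\le\frac{27}{16}$, which gives the lower bound. At $c=\frac32$ the step size is $3/(2\beta+\alpha)$ and the ratio equals $\frac8{27}\bigl(\kappa+\frac34-\frac1{16\kappa^2}\bigr)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:one}}]
(a) By strong convexity and Assumption \ref{as:G}, the diameter of $\Xcal$ is at most $2G/\alpha$. A rise from level $j$ therefore requires $\sqrt{\lambda_j}<4/21$. So every visited level satisfies
\[
\lambda_j\le1,\qquad 3\le n_j\lambda_j\le4,\qquad n_j\le4\kappa,\qquad \eta_jG\le r_j .
\]
Put $U=G^2/(2\alpha)$ and $D_t=E_t^2-\hat E_t^2$. Then
\[
U=r_j^2/\eta_j=\eta_jG^2/\lambda_j=2\beta r_0^2=\sqrt\kappa\,Gr_0 .
\]

\emph{One epoch.} An epoch is a maximal run of rounds $s,\dots,s+n-1$ that start with the same value of $s$. Let $j$ be its level, and drop the index $j$ from $\lambda_j$, $\eta_j$ and $r_j$. Put $\nu=\min\{j,1\}$ and
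\[
Z=E_s/r,\qquad \pi=\frac1r\sum_{t=s}^{s+n-1}\sigma_t,\qquad W=Z+\pi .
\]
By Lemma \ref{lem:step}, $E_{t+1}\le\varphi(E_t)+\sigma_t$, where $\varphi(u)=e^{-\lambda/2}u$ if $j=0$ and $\varphi(u)=\sqrt{(1-\lambda)u^2+\lambda r^2}$ otherwise. The map $\varphi$ is nondecreasing and $1$-Lipschitz, and its $m$-th iterate is at most $e^{-\lambda m/2}u+\nu r$. Hence
\begin{equation}\label{eq:E}
E_{s+m}\le r\bigl(e^{-\lambda m/2}Z+\nu+\pi\bigr)\qquad(0\le m\le n).
\end{equation}
Let $\Delta=\max_{m\le n}\norm{\x_{s+m}-\x_s}$. The stopping rule gives $\Delta\le21r+\eta G$. Also $\norm{\x_{s+m}-\x_s}\le E_{s+m}+r\pi+E_s$. Thus
\begin{equation}\label{eq:Delta}
\Delta\le r\min\{22,\ 2W+\nu\}.
\end{equation}
Summation by parts over the epoch gives
\begin{align}
\sum_tD_t&=-\norm{\x_{s+n}-\x_s}^2+2\ip{\x_{s+n}^\ast-\x_s,\x_{s+n}-\x_s}-2\sum_t\ip{\x_{t+1}^\ast-\x_t^\ast,\x_{t+1}-\x_s}\nonumber\\
&\le4rW\Delta\le4r^2W\min\{22,\ 2W+\nu\}.\label{eq:D}
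\end{align}
If $j\ge1$, Lemma \ref{lem:step}(a) and \eqref{eq:D} bound the regret of the epoch by $44UW+2U$. If $j=0$, then $\sum_tD_t\le\min\{88r_0^2W,\,8r_0^2W^2\}$, and Lemma \ref{lem:step}(b) bounds the regret by
\[
\beta\sum_tD_t+G\Bigl(2n\sum_tD_t\Bigr)^{1/2}\le44UW+8\sqrt\kappa\,Gr_0W=52UW .
\]

\emph{All epochs.} Index the epochs by $i$, and regard $Z$, $\pi$ and $W$ as vectors. Let $M$ be the number of rises of the level. There are at most $M$ falls. Every epoch of positive level follows a rise or a fall, so there are at most $2M$ such epochs. By \eqref{eq:E} and $e^{-3/2}<\frac14$,
\[
Z_{i+1}\le
\begin{cases}
\frac12(Z_i+1+\pi_i)&\text{if epoch $i$ ends with a rise,}\\
2(\frac14Z_i+1+\pi_i)&\text{if it ends with a fall,}\\
\frac14Z_i+\pi_i&\text{if the level stays at $0$.}
\end{cases}
\]
For $q\in\{1,2\}$, the triangle inequality for the $q$-norm gives $\norm{Z}_q\le Z_1+\frac12\norm{Z}_q+2\norm{\pi}_q+\frac52M^{1/q}$. Hence $\norm{W}_q\le2Z_1+5\norm{\pi}_q+5M^{1/q}$. By \eqref{eq:Delta}, an epoch that ends with a rise has $W_i>10$. Therefore
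\begin{equation}\label{eq:W}
10M^{1/q}\le\norm{W}_q,\qquad\text{and so}\qquad\norm{W}_q\le4Z_1+10\norm{\pi}_q .
\end{equation}

\emph{Path length.} We have $r_0Z_1=E_1$ and $r_0\norm{\pi}_1\le\PT$. By \eqref{eq:W} with $q=1$,
\[
\RT\le52U\norm{W}_1+4UM\le52.4\,U\norm{W}_1\le524\,G\sqrt\kappa\,(E_1+\PT).
\]

\emph{Squared path length.} An epoch has at most $4\kappa$ rounds, so $r_0^2\norm{\pi}_2^2\le4\kappa\ST$. By \eqref{eq:W} with $q=2$, we get $r_0\norm{W}_2\le Y$ and $2M\le\norm{W}_2^2/50$. The epochs of positive level contribute at most
\[
44U\sqrt{2M}\,\norm{W}_2+4UM\le7U\norm{W}_2^2\le14\beta Y^2 .
\]
Over all rounds of level $0$, the sum of the $D_t$ is at most $8r_0^2\norm{W}_2^2\le8Y^2$. By the second regret bound in Lemma \ref{lem:step}(b) and the Cauchy--Schwarz inequality, these rounds contribute at most $16\beta Y^2+8Y\sqrt{\NT}$. This proves (a).

(b) Take the losses of Theorem \ref{thm:hard}(ii) with $K=1$ and $\delta=\Lambda(1-\rho)/100$. Replace $f_t$ by $\beta s^2f_t(\cdot/s)$, where $s=G/(6\beta\sqrt{1-\rho})$. Let $\Xcal$ be the ball of radius $2s$, and put $\sigma=\frac32(1-\rho)s$. Then Assumptions \ref{as:basic}--\ref{as:G} hold, $\sigma_t\le\sigma$, and $\norm{\x_1^\ast}\le\frac32s\le\kappa\sigma$. The expected regret is at least $0.99\,T\beta s^2\Lambda(1-\rho)$. With $C=\Lambda/(1-\rho)$,
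\[
\beta s^2\Lambda(1-\rho)=\tfrac19\sqrt{\Lambda C}\,G\sigma=\tfrac49C\beta\sigma^2 .
\]
Both bounds follow, since $\Lambda\ge\frac12$ and $C\ge C_{\kappa,1}\ge\kappa/8$ by Theorem \ref{thm:exact}(c).
\end{proof}

\section*{Proof of lemmas.}

\begin{Lemma}\label{lem:coef}
Let $c\in[1,2]$.
\begin{enumerate}
\item[(a)] For $k\ge2$ we have $c_k^2=2b_{k-1}c_k+2A_{k-1}$ and $A_k-A_{k-1}=\frac12c_k(b_k+b_{k-1})=(b_k^2-b_{k-1}^2)/(2\mu)$.
\item[(b)] $b_1^2=1+\mu\omega+\mu(1+\mu)c^2$ and $1-\rho\ge1/\kappa$. If $c<2$, then $\Lambda\ge\frac12$.
\item[(c)] If $c=1$, then $\Lambda=\frac12$ and $\rho^{-1}\ge1+\mu K^2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Squaring $c_k-b_{k-1}$ gives the first identity. It implies $A_k-A_{k-1}=\frac12c_k(\mu c_k+2b_{k-1})$, and $\mu c_k=b_k-b_{k-1}$ gives the rest.

(b) The identity follows by expanding $(1+\mu c)^2$. Since $b_K\ge b_1$ and $c/(1+\mu c)\ge1/(1+\mu)$, we get $1-\rho\ge\mu(1+\mu)c^2/b_1^2\ge1/\kappa$. The bound on $\Lambda$ holds because $\omega\le1$.

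(c) Here $\omega=1$, $A_1=0$ and $b_1=1+\mu$. So $\Lambda=\frac12$, and $\rho^{-1}=1+\mu$ if $K=1$. For $K\ge2$, part (a) gives $b_K^2=b_1^2+2\mu A_K$, that is, $\rho^{-1}=1+\mu+\mu c_K^2$. Finally $c_2\ge2$ and $c_k\ge1+c_{k-1}$ for $k\ge3$, so $c_K\ge K$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:balance}}]
Put $\Phi_k=A_k\theta_{k+1}+\frac12b_k^2\sum_{i>k}a_i^2$, and note that $\tau_k+\mu=b_k/c_k$ for $k\le K$. For $2\le k\le K$, \eqref{eq:theta} and Lemma \ref{lem:coef}(a) give
\begin{align*}
A_k(\theta_k-\theta_{k+1})&=\tfrac12b_{k-1}b_ka_k^2,\\
(A_k-A_{k-1})\theta_k&=\tfrac12b_{k-1}(b_k+b_{k-1})a_k^2-\tfrac12(b_k^2-b_{k-1}^2)\sum_{i>k}a_i^2 .
\end{align*}
Subtracting the first line from the second shows that $\Phi_k=\Phi_{k-1}$. Hence $\Phi_1=\Phi_K=\frac12b_K^2a_{K+1}^2$.

Next, \eqref{eq:theta} for $k=1$ and $\omega+c(c-1)=c$ give
\[
(1+\mu)\omega\ell+\Phi_1=(1+\mu)c\,\theta_1+\frac{\mu(1+\mu)\omega+b_1^2}{2}
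-a_1^2\Bigl[\frac{(2-c)b_1^2}{2c}+\frac{(c-1)b_1}{c}+\frac{b_1^2}{2}\Bigr].
\]
The bracket equals $b_1(b_1+c-1)/c=(1+\mu)b_1$, and $c\,\theta_1=b_1a_1^2-\mu c$. So the terms in $a_1^2$ cancel. What remains is $\frac12(b_1^2-\mu(1+\mu)c^2)$, which equals $\frac12(1+\mu\omega)$ by Lemma \ref{lem:coef}(b). Thus for every $c\in[1,2]$,
\begin{equation}\label{eq:balance}
2(1+\mu)\omega\ell+b_K^2a_{K+1}^2=1+\mu\omega .
\end{equation}

Both $a_{K+1}$ and $\rho$ are continuous in $c$. At $c=1$ we have $\tau_1=1$, so $a_{K+1}=0<\rho$. At $c=2$ we have $\omega=0$, so \eqref{eq:balance} gives $a_{K+1}=\sqrt\rho>\rho$. Hence $a_{K+1}=\rho$ at some $c^\circ\in(1,2)$. There $b_K^2a_{K+1}^2=(1+\mu\omega)\rho$, and \eqref{eq:balance} becomes $\ell=\Lambda(1-\rho)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:chain}}]
(a) The function $\phi=\phi_{K+1}$ is $\mu$ strongly convex, and $F$ is its Moreau envelope. The conjugate $F^\ast=\phi^\ast+\frac12\norm{\cdot}^2$ is $1$ strongly convex and has smoothness constant $1+1/\mu=\kappa$. So $F$ is $1$ smooth and $1/\kappa$ strongly convex. It has the same minimum and minimizer as $\phi$. The piece $L_{K+1}(\p)=-\mu\ip{\h,\p}$ gives $\phi(\p)\ge\frac\mu2\norm{\p-\h}^2$. Also $\theta_k-\ip{\vv_k,\h}=-\mu$ for every $k$, so $\phi(\h)=2K\gamma$. The remaining claims follow.

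For (b) and (c), let $\p$ attain the minimum that defines $F_k(\y)$. Then $\nabla F_k(\y)=\y-\p$, and the optimality condition is
\begin{equation}\label{eq:opt}
(1+\mu)\p+\zeta\n=\y+\bar\vv .
\end{equation}
Here $\bar\vv$ is a convex combination of $\vv_1,\dots,\vv_k$, we have $0\le\zeta\le K\gamma\le1$, and $\n$ is a subgradient of $\norm{\cdot}$ at $\p$. Every $\vv_i$ satisfies $\norm{\vv_i}\le\mu+(1-a_{K+1}^2)^{1/2}\le1+\mu$.

(b) For $k=K+1$, \eqref{eq:opt} gives $(1+\mu)\nabla F(\y)=\mu\y-\bar\vv+\zeta\n$. Take norms and use $\mu/(1+\mu)=1/\kappa$.

(c) By \eqref{eq:opt}, $\norm{\y}\le(2+\mu)(1+\norm{\p})$, and $\p=\xi(\y+\bar\vv)/(1+\mu)$ for some $\xi\in[0,1]$. Let $i>k$. The vector $\vv_i-\vv_k$ lies in the range of $Q_k$, and its $\e_k$-coordinate is $-\tau_ka_k$. The vector $\bar\vv$ lies in the span of $\e_1,\dots,\e_k$, and its $\e_k$-coordinate belongs to $[0,(\tau_k+\mu)a_k]$. With \eqref{eq:theta}, this gives
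\[
\ip{\vv_i-\vv_k,\p}\ge-2\epsilon\norm{\y}-(\theta_k-\theta_{k+1}).
\]
Since $\theta_i\le\theta_{k+1}$, we obtain
\[
L_k(\p)-L_i(\p)\ge\gamma(1+\norm{\p})-2\epsilon\norm{\y}\ge0 .
\]
So $\phi(\p)=\phi_k(\p)$. As $\phi\ge\phi_k$ everywhere, $\p$ also attains the minimum that defines $F(\y)$. The values and the gradients therefore agree.

(d) Bound the maximum in $\phi$ from below by $\theta_1-\ip{\vv_1,\p}$, where $\vv_1=(\tau_1+\mu)a_1\e_1$. Minimizing the resulting quadratic gives
\[
F(\y)\ge\frac\mu2+\theta_1+\frac{\norm{\y}^2}{2}-\frac{\norm{\y+\vv_1}^2}{2(1+\mu)}
=\ell+\frac{\norm{\y}^2}{2\kappa}-\frac{\ip{\y,\vv_1}}{1+\mu}
\ge\ell+\frac{\norm{\y}^2}{2\kappa}-\epsilon\norm{\y}\ge\ell-\frac{\kappa\epsilon^2}{2}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:step}
Under Assumptions \ref{as:basic} and \ref{as:G}, let round $t$ of Algorithm \ref{alg:level} have level $j$, and put $D_t=E_t^2-\hat E_t^2$.
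\begin{enumerate}
\item[(a)] $\hat E_t^2\le(1-\lambda_j)E_t^2+\lambda_jr_j^2$ and $f_t(\x_t)-f_t(\x_t^\ast)\le D_t/(2\eta_j)+\eta_jG^2/2$.
\item[(b)] If $j=0$, then $\hat E_t^2\le e^{-\lambda_0}E_t^2$ and
\[
f_t(\x_t)-f_t(\x_t^\ast)\le\min\Bigl\{\beta D_t+G\sqrt{2D_t},\ \ 2\beta D_t+2\norm{\nabla f_t(\x_t^\ast)}\sqrt{2D_t}\Bigr\}.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $\g=\nabla f_t(\x_t)$, $\g^\ast=\nabla f_t(\x_t^\ast)$ and $I=\ip{\g,\x_t-\x_t^\ast}$. By convexity, $f_t(\x_t)-f_t(\x_t^\ast)\le I$. By the optimality of $\x_t^\ast$ and strong convexity, $I\ge\ip{\g-\g^\ast,\x_t-\x_t^\ast}\ge\alpha E_t^2$.

(a) Both claims follow from $\hat E_t^2\le E_t^2-2\eta_jI+\eta_j^2G^2$, because $2\eta_j\alpha=\lambda_j$ and $\eta_j^2G^2=\lambda_jr_j^2$.

(b) Let $u=\norm{\x_{t+1}-\x_t}$. Since $\eta_0=1/(2\beta)$, the optimality condition of the projection gives
\begin{equation}\label{eq:three}
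\ip{\g,\x_{t+1}-\x_t^\ast}\le\beta(D_t-u^2).
\end{equation}
Together with Assumption \ref{as:basic}, this yields
\[
\tfrac\alpha2\hat E_t^2\le f_t(\x_{t+1})-f_t(\x_t^\ast)\le\beta D_t-\tfrac\beta2u^2-\tfrac\alpha2E_t^2 .
\]
Hence $\hat E_t^2\le\frac{2\kappa-1}{2\kappa+1}E_t^2\le e^{-1/\kappa}E_t^2$ and $u^2\le2D_t$. Adding $f_t(\x_t)-f_t(\x_{t+1})\le Gu$ gives the first regret bound.

Lemma \ref{lem:known}(b) gives $\norm{\g-\g^\ast}^2\le\beta I$. So by \eqref{eq:three},
\[
I\le\beta(D_t-u^2)+\sqrt{\beta I}\,u+\norm{\g^\ast}u\le\beta D_t+\tfrac12I+\norm{\g^\ast}u ,
\]
which gives the second regret bound.
\end{proof}

\end{document}
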